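\documentclass{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\setR}{\mathbf{R}}
\newcommand{\level}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\innerp}[2]{\langle}{\rangle}{#1, #2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the convergence rate of the accelerated proximal
gradient method for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

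\begin{abstract}
This paper gives a short proof of the $O(1/k^2)$ convergence rate that Tanabe,
Fukuda, and Yamashita established for their accelerated proximal gradient method
for convex composite multiobjective problems. The result rests on two facts: the
gap to any fixed reference point decays like $1/k^2$, and reference points
outside the initial level set can be ignored. Earlier proofs establish these
facts by separate arguments. We show that they are two instances of one scalar
recursion, which follows from a single inequality for the subproblem. The proof
uses no Lagrange multipliers, subgradients, or duality, and it never expands a
squared norm. The algorithm, the assumptions, and the constant are those of the
original theorem.
\end{abstract}

\section{Introduction} \label{sec: intro}
In multiobjective optimization, several functions of the same variable have to
be minimized together. Since they usually conflict, one looks for \emph{Pareto
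optimal} points, at which no objective can be improved without harming another,
or for \emph{weakly Pareto optimal} points, at which the objectives cannot all
be improved strictly.

Descent methods find such points without fixing weights for the objectives
beforehand. Examples are the steepest descent method~\cite{Fliege2000} and, for
sums of smooth and nonsmooth terms, the proximal gradient
method~\cite{Tanabe2019}. On convex problems, the latter drives a merit
function~$u_0$~\cite{Tanabe2024} to zero with rate $O(1/k)$~\cite{Tanabe2023}.

For a single objective, Nesterov's method~\cite{Nesterov1983} and its proximal
version FISTA~\cite{Beck2009} attain the better rate $O(1/k^2)$. Tanabe, Fukuda,
and Yamashita~\cite{TFY} extended FISTA to several objectives. Their main
result~\cite[Theorem~5.2]{TFY} is the estimate
\begin{equation} \label{eq: main}
    u_0(x^k) \le \frac{2 \ell R}{(k + 1)^2} \quad \text{for all } k \ge 1,
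\end{equation}
where $1/\ell$ is the stepsize and $R$ measures the squared distance from the
initial point to the relevant solutions. Their proof derives two inequalities
from the Lagrange multipliers of the subproblem. One summation shows that the
iterates stay in the initial level set. A second one, applied to a weighted
combination of the two inequalities, bounds the gap to a reference point. Later
works treat other momentum factors~\cite{Tanabe2022}, monotone and scaled
variants~\cite{Nishimura2022,Chen2024}, and methods derived from inertial
dynamics~\cite{Sonntag2022}.

To our knowledge, the shortest routes to~\eqref{eq: main} so far are contained
in two recent preprints with broader aims. Huang~\cite[Section~4]{Huang2026}
replaces the multipliers by the strong convexity of the subproblem, as Miyazaki,
Ito, and Yagishita~\cite[Lemma~3.2]{Miyazaki2026} did for a method without
acceleration. That analysis still adds two inequalities with suitable weights
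and regroups the squared norms. Nguyen~\cite[Theorem~5.3]{Nguyen2026}, who works
with transport maps and a nonsmooth term common to all objectives, tests the
subproblem at a convex combination of the current iterate and the reference
point. This device is standard for a single
objective~\cite{Tseng2008,Chambolle2015}, but its use in~\cite{Nguyen2026} goes
through strong duality and complementary slackness. Both papers need a separate
argument for the level set.

Here, we prove~\eqref{eq: main} with one inequality and one recursion. The
inequality (Lemma~\ref{lem: step}) combines the two known devices just
mentioned. Our contribution is to leave the weight~$\alpha_k$ of the convex
combination free, and to observe that the same recursion
\[
    E_{k + 1} \le (1 - \alpha_{k + 1}) E_k
\]
holds, for the same reason, for FISTA's weights and for the zero weights
(Lemma~\ref{lem: key}). The former give the rate, and the latter dispose of the
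reference points outside the level set. Thus, the multipliers, the regrouping of
squares, and the separate level set argument all disappear. No convergence
result, even for a single objective, is used.

The paper is organized in the following way. Section~\ref{sec: preliminaries}
fixes the setting and states the two textbook facts that we need.
Section~\ref{sec: method} describes the method and the assumption
of~\cite{TFY}. The proof is in Section~\ref{sec: rate}, and
Section~\ref{sec: conclusion} concludes.

\section{Preliminaries} \label{sec: preliminaries}
We write $\innerp{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner
product and norm. Inequalities $\le$ and $<$ between vectors are understood in
every component, and the index~$i$ always runs over $1, \dots, m$. We study the
problem
\begin{equation} \label{eq: MOP}
    \min_{x \in \setR^n} \quad F(x) \coloneqq (F_1(x), \dots, F_m(x))^\top,
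    \qquad F_i \coloneqq f_i + g_i.
\end{equation}
Each $g_i \colon \setR^n \to \setR \cup \{+\infty\}$ is closed, proper, and
convex. Each $f_i \colon \setR^n \to \setR$ is convex and differentiable, and
its gradient has Lipschitz constant $L_i > 0$. We put $L \coloneqq \max_i L_i$.

The first fact consists of the gradient inequality and the descent
lemma~\cite[Proposition~A.24]{Bertsekas1999}: for $\ell \ge L$ and all
$w, y \in \setR^n$,
\begin{equation} \label{eq: smooth}
    0 \le f_i(w) - f_i(y) - \innerp{\nabla f_i(y)}{w - y}
    \le \frac{\ell}{2} \norm{w - y}^2.
\end{equation}
The second fact~\cite[Theorem~5.25]{Beck2017} concerns a closed and proper
function~$h$ that is $\ell$-strongly convex, meaning that
$h - (\ell / 2) \norm{\cdot}^2$ is convex. Such a function has a unique
minimizer~$p$, and
\begin{equation} \label{eq: growth}
    h(p) + \frac{\ell}{2} \norm{p - w}^2 \le h(w)
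    \quad \text{for all } w \in \setR^n.
\end{equation}

The effective domain of~$F$, its level set at $c \in \setR^m$, and the set of
weakly Pareto optimal points of~\eqref{eq: MOP} are
\begin{gather*}
    \dom F \coloneqq \{ x \mid F_i(x) < +\infty \text{ for all } i \}, \qquad
    \level_F(c) \coloneqq \{ x \mid F(x) \le c \}, \\
    X^\ast \coloneqq \{ x^\ast \mid \text{no } x \in \setR^n
    \text{ satisfies } F(x) < F(x^\ast) \}.
\end{gather*}
Progress is measured by the merit function of~\cite{Tanabe2024},
\[
    u_0(x) \coloneqq \sup_{z \in \setR^n} \min_i \, [F_i(x) - F_i(z)],
    \qquad x \in \dom F.
\]
By its definition, $u_0(x)$ is nonnegative, and it is zero exactly when
$x \in X^\ast$. For $m = 1$, it is the usual optimality gap.

\section{The accelerated proximal gradient method for multiobjective
optimization} \label{sec: method}
This section recalls the method of~\cite{TFY}. Fix $\ell \ge L$. Given the last
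iterate $x^{k - 1} \in \dom F$ and an extrapolated point $y^k \in \setR^n$, the
$k$th subproblem is to minimize
\[
    \varphi_k(w) \coloneqq \max_i \left[ \innerp{\nabla f_i(y^k)}{w - y^k}
    + g_i(w) + f_i(y^k) - F_i(x^{k - 1}) \right]
    + \frac{\ell}{2} \norm{w - y^k}^2.
\]
This function is closed and $\ell$-strongly convex, and it is finite exactly
on~$\dom F$. Hence, it has a unique minimizer, which again lies in~$\dom F$, and
the algorithm below is well-defined. We leave out the stopping test
of~\cite[Algorithm~2]{TFY}, since it only truncates the sequence.

\begin{algorithm}[hbtp]
    \caption{Multiobjective accelerated proximal gradient method~\cite{TFY}}
    \label{alg: acc}
    \begin{algorithmic}[1]
        \Require $x^0 = y^1 \in \dom F$, $\ell \ge L$, $t_1 = 1$
        \For{$k = 1, 2, \dots$}
        \State $x^k \gets \argmin_{w \in \setR^n} \varphi_k(w)$
        \State $t_{k + 1} \gets \sqrt{t_k^2 + 1/4} + 1/2$
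        \State $\gamma_k \gets (t_k - 1) / t_{k + 1}$
        \State $y^{k + 1} \gets x^k + \gamma_k (x^k - x^{k - 1})$
        \EndFor
    \end{algorithmic}
\end{algorithm}

The update of~$t_k$ gives $t_{k + 1}^2 - t_{k + 1} = t_k^2$ and
$t_{k + 1} \ge t_k + 1/2$. Therefore, for all $k \ge 1$,
\begin{equation} \label{eq: t}
    1 - \frac{1}{t_{k + 1}} = \frac{t_k^2}{t_{k + 1}^2}, \qquad
    t_k \ge \frac{k + 1}{2}, \qquad 0 \le \gamma_k \le 1.
\end{equation}
The constant~$R$ in~\eqref{eq: main} comes from the following assumption.

\begin{assumption}[{\cite[Assumption~3.1]{TFY}}] \label{asm: bound}
    Every $x \in \level_F(F(x^0))$ admits some $x^\ast \in X^\ast$ with
    $F(x^\ast) \le F(x)$. Moreover,
    \[
        R \coloneqq \sup_{F^\ast \in F(X^\ast \cap \level_F(F(x^0)))} \
        \inf_{z \in F^{-1}(\{F^\ast\})} \norm{z - x^0}^2 < +\infty.
    \]
\end{assumption}
Taking $x = x^0$ shows that the supremum is over a nonempty set, so $R \ge 0$.

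\section{Convergence rate} \label{sec: rate}
This section proves~\eqref{eq: main}. Throughout, $\{x^k\}$ and $\{y^k\}$ are
generated by Algorithm~\ref{alg: acc}. As in~\cite{TFY}, we denote the gap to a
reference point $z \in \dom F$ by
\[
    \sigma_k(z) \coloneqq \min_i \, [F_i(x^k) - F_i(z)], \qquad k \ge 0.
\]
It is a real number of either sign. Points outside $\dom F$ contribute
$-\infty$ to the supremum defining~$u_0$, so
$u_0(x^k) = \sup_{z \in \dom F} \sigma_k(z)$. We start by testing the subproblem
on the segment from~$x^{k - 1}$ to~$z$.

\begin{lemma} \label{lem: step}
    Let $k \ge 1$, $z \in \dom F$, $\alpha \in [0, 1]$, and
    $w \coloneqq (1 - \alpha) x^{k - 1} + \alpha z$. Then,
    \[
        \sigma_k(z) + \frac{\ell}{2} \norm{x^k - w}^2
        \le (1 - \alpha) \sigma_{k - 1}(z) + \frac{\ell}{2} \norm{y^k - w}^2.
    \]
\end{lemma}
\begin{proof}
    The upper bound in~\eqref{eq: smooth} gives
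    $F_i(x^k) \le F_i(x^{k - 1}) + \varphi_k(x^k)$ for every~$i$. Subtracting
    $F_i(z)$ and minimizing over~$i$, we get
    $\sigma_k(z) - \sigma_{k - 1}(z) \le \varphi_k(x^k)$. Hence,
    \begin{align*}
        \sigma_k(z) - \sigma_{k - 1}(z) + \frac{\ell}{2} \norm{x^k - w}^2
        \le \varphi_k(w)
        &\le \max_i \, [F_i(w) - F_i(x^{k - 1})]
            + \frac{\ell}{2} \norm{y^k - w}^2 \\
        &\le - \alpha \sigma_{k - 1}(z) + \frac{\ell}{2} \norm{y^k - w}^2,
    \end{align*}
    where we used, in turn, \eqref{eq: growth}, the lower bound
    in~\eqref{eq: smooth}, and the convexity inequality
    $F_i(w) - F_i(x^{k - 1}) \le \alpha [F_i(z) - F_i(x^{k - 1})]$.
\end{proof}

The extrapolation step lets us iterate this inequality. The next lemma obtains
from it both of the bounds that the theorem requires.

\begin{lemma} \label{lem: key}
    For all $k \ge 1$ and $z \in \dom F$, we have
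    \[
        \sigma_k(z) \le \min \left\{ \sigma_0(z), \
        \frac{\ell}{2 t_k^2} \norm{x^0 - z}^2 \right\}.
    \]
\end{lemma}
\begin{proof}
    Let $(\alpha_k, r_k)$ be either $(0, \gamma_k)$ for all $k \ge 1$, or
    $(1 / t_k, \, t_k / t_{k + 1})$ for all $k \ge 1$. By the definition
    of~$\gamma_k$ and~\eqref{eq: t}, both choices satisfy
    $\alpha_k \in [0, 1]$ and
    \begin{equation} \label{eq: weights}
        \gamma_k = r_k (1 - \alpha_k), \qquad \alpha_{k + 1} = r_k \alpha_k,
        \qquad r_k^2 \le 1 - \alpha_{k + 1}.
    \end{equation}
    Put $w^k \coloneqq (1 - \alpha_k) x^{k - 1} + \alpha_k z$ and
    $E_k \coloneqq \sigma_k(z) + (\ell / 2) \norm{x^k - w^k}^2$. The two
    equalities in~\eqref{eq: weights} give
    \[
        y^{k + 1} - w^{k + 1}
        = \gamma_k (x^k - x^{k - 1}) + \alpha_{k + 1} (x^k - z)
        = r_k (x^k - w^k).
    \]
    Thus, Lemma~\ref{lem: step} and the inequality in~\eqref{eq: weights} yield
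    \begin{equation} \label{eq: recursion}
        E_{k + 1} \le (1 - \alpha_{k + 1}) \sigma_k(z)
        + \frac{\ell}{2} r_k^2 \norm{x^k - w^k}^2
        \le (1 - \alpha_{k + 1}) E_k.
    \end{equation}
    Since $y^1 - w^1 = \alpha_1 (x^0 - z)$, Lemma~\ref{lem: step} also
    bounds~$E_1$, and we obtain
    \[
        \sigma_k(z) \le E_k \le \left[ (1 - \alpha_1) \sigma_0(z)
        + \frac{\ell}{2} \alpha_1^2 \norm{x^0 - z}^2 \right]
        \prod_{j = 2}^{k} (1 - \alpha_j).
    \]
    For the first choice, the right-hand side is~$\sigma_0(z)$. For the second,
    $\alpha_1 = 1$, and the product equals $1 / t_k^2$ by~\eqref{eq: t}.
\end{proof}

We can now prove the main theorem of~\cite{TFY}, using one of the two bounds
outside the initial level set and the other inside it.

\begin{theorem} \label{thm: rate}
    If Assumption~\ref{asm: bound} holds, then
    \[
        u_0(x^k) \le \frac{\ell R}{2 t_k^2} \le \frac{2 \ell R}{(k + 1)^2}
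        \quad \text{for all } k \ge 1.
    \]
\end{theorem}
\begin{proof}
    By~\eqref{eq: t}, it suffices to show that
    $\sigma_k(z) \le \ell R / (2 t_k^2)$ for each $z \in \dom F$. If
    $z \notin \level_F(F(x^0))$, then Lemma~\ref{lem: key} gives
    $\sigma_k(z) \le \sigma_0(z) < 0$. Otherwise, there is $x^\ast \in X^\ast$
    with $F(x^\ast) \le F(z) \le F(x^0)$. For every~$z'$ with
    $F(z') = F(x^\ast)$, Lemma~\ref{lem: key} then gives
    \[
        \sigma_k(z) \le \sigma_k(z')
        \le \frac{\ell}{2 t_k^2} \norm{x^0 - z'}^2,
    \]
    and the infimum of $\norm{x^0 - z'}^2$ over these~$z'$ is at most~$R$.
\end{proof}

The level set property~\cite[Theorem~5.1]{TFY}, which the original analysis has
to prove beforehand, is contained in Lemma~\ref{lem: key}. We record it together
with the usual consequence for accumulation points.

\begin{corollary}
    We have $F(x^k) \le F(x^0)$ for all $k \ge 1$. Under
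    Assumption~\ref{asm: bound}, all accumulation points of~$\{x^k\}$ belong
    to~$X^\ast$.
\end{corollary}
\begin{proof}
    Lemma~\ref{lem: key} with $z = x^k$ gives $0 \le \sigma_0(x^k)$, which is
    the first claim. For $z \in \dom F$, the function
    $x \mapsto \min_i [F_i(x) - F_i(z)]$ is lower semicontinuous. By
    Theorem~\ref{thm: rate}, it is nonpositive at any accumulation
    point~$\bar{x}$, so $F(z) < F(\bar{x})$ is impossible.
\end{proof}

We close this section with some comments, none of which is needed for the proof.

\begin{remark}
    \begin{enumerate}
        \item The sign of~$\sigma_k(z)$ or~$E_k$ plays no role. The last step
            of~\eqref{eq: recursion} only enlarges the coefficient of a squared
            norm, and iterating~\eqref{eq: recursion} only multiplies by
            nonnegative numbers.
        \item Each instance of~$E_k$ is known on its own. For $\alpha_k = 0$, it
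            is the gap plus the kinetic energy
            $(\ell / 2) \norm{x^k - x^{k - 1}}^2$, which underlies the level set
            arguments in~\cite{TFY,Huang2026,Nguyen2026}. For
            $\alpha_k = 1 / t_k$, the quantity $t_k^2 E_k$ is the Lyapunov
            function of~\cite{Beck2009,TFY}, and the product of the factors
            $1 - \alpha_j$ is familiar from Nesterov's estimate
            sequences~\cite[Section~2.2]{Nesterov2004}. The saving comes from
            treating both through~\eqref{eq: weights}.
        \item The multipliers used in~\cite[Section~4]{TFY} need not exist when
            the~$g_i$ take the value~$+\infty$. Let $n = 1$, $m = 2$,
            $f_1(x) = x$, $f_2(x) = 2x$, $g_1 = 0$, and let $g_2$ be the
            indicator function of $[0, +\infty)$. Take $\ell = L_1 = L_2 = 1$
            and $x^0 = 1/2$, so that Assumption~\ref{asm: bound} holds with
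            $R = 1/4$. Then $\varphi_1$ is increasing on $[0, +\infty)$, so
            $x^1 = 0$, and only $i = 1$ attains the maximum there. The
            multiplier rule would require $f_1'(y^1) = \ell (y^1 - x^1)$, that
            is, $1 = 1/2$. Like the argument of~\cite{Huang2026}, the above
            proof covers such cases.
        \item The range $k \ge 1$ is the one covered by the proof in~\cite{TFY}
            (see also~\cite[Theorem~3]{Tanabe2022}), and it cannot include
            $k = 0$. For $m = n = 1$, $f_1(x) = x^2 / 2$,
            $g_1(x) = 2 \lvert x \rvert$, and $\ell = x^0 = 1$, we have
            $u_0(x^0) = 5/2 > 2 = 2 \ell R$.
    \end{enumerate}
\end{remark}

\section{Conclusion} \label{sec: conclusion}
By testing the subproblem on the segment between the previous iterate and a
reference point, we reduced the analysis of the multiobjective accelerated
proximal gradient method to the recursion~\eqref{eq: recursion}. Its two
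instances give the theorem of Tanabe, Fukuda, and Yamashita under the original
assumptions and with the original constant.

We have considered only the momentum factor of~\cite{TFY}. For the more general
factors in~\cite{Tanabe2022,Huang2026}, the weights $\alpha_k = 1 / t_k$ can
violate the inequality in~\eqref{eq: weights}, and those papers use correction
terms to deal with negative gaps. Whether an equally short argument exists for
them is left for future work.

\end{document}
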